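# The Exponent of Learning Polyhedra with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersections of $k$ halfspaces with margin $\gamma$ can be learnt in time $k^{O(1/\sqrt\gamma)}$, up to a polynomial in the dimension $n$. This is polynomial for each fixed margin, and known lower bounds do not say whether the degree has to grow as the margin shrinks. We prove that it does for statistical query learners: for $k\ge\mathrm{poly}(1/\gamma)$, their complexity is $k^{\tilde\Theta(1/\sqrt\gamma)}$. For kernel methods we determine the exponent up to a constant, showing that the margin complexity is $k^{\Theta(1/\sqrt\gamma)}$. In lower dimension we obtain the statistical query bound $\exp(\Omega(\sqrt{n\log k\log(1/\gamma)}))$, which matches the running time of Patel and Vempala (2026), both logarithms included.

## 1. Introduction

Learning an intersection of halfspaces, or *polyhedron*, is one of the oldest problems of computational learning theory. The learner receives points of the unit ball of $\mathbb R^n$ from an unknown distribution, labelled by membership in a polyhedron with $k$ facets. A standard way to make the task tractable is to assume that the points keep a margin $\gamma$ from the boundary.

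Following Arriaga and Vempala (2006), Klivans and Servedio (2008) showed that such a polyhedron is the sign of a polynomial of degree $O(\log k/\sqrt\gamma)$. With a kernel method, this gives the running time $\mathrm{poly}(n)\,k^{O(1/\sqrt\gamma)}$ at constant accuracy. Other algorithms that are polynomial in $k$ at a fixed margin are due to Gottlieb et al. (2018) and Goel and Klivans (2019). Recently, Patel and Vempala (2026) reached error $\varepsilon$ in time
$$
\mathrm{poly}(k,1/\varepsilon,1/\gamma)\cdot\exp\Big(O\big(\sqrt{n\log k\,\log(1/\gamma)}\big)\Big).\tag{1}
$$

On the hardness side, Klivans and Sherstov (2007) proved a statistical query (SQ) lower bound of $2^{\Omega(\sqrt n)}$ for $\sqrt n$ facets, and Tiegel (2024) proved one of $n^{\Omega(k)}$ for fewer facets. Cryptographic hardness is also known (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024). In these constructions the margin vanishes as the instance grows. To our knowledge, they leave two questions open. Can polyhedra be learnt at cost $f(\gamma)\,\mathrm{poly}(n,k)$ for some function $f$? Are the logarithms in (1) needed? The factor $\sqrt{\log k}$ alone can be polynomial in $n$.

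We answer both questions in the SQ model. Our contributions are the following.

- For $k\ge\mathrm{poly}(1/\gamma)$, SQ learners need $k^{\Omega(1/(\sqrt\gamma\log(1/\gamma)))}$ queries or inverse tolerance. This rules out $f(\gamma)\,\mathrm{poly}(n,k)$, and shows that the exponent $1/\sqrt\gamma$ is optimal up to one logarithm.
- In dimension at most $\gamma^{-0.9}\log k/\log(1/\gamma)$, the same construction matches the exponent of (1) up to a constant. Under exponential hardness of Learning With Errors, the factor $\sqrt{\log k}$ is necessary for all algorithms, up to logarithms of $n$.
- The best margin that a feature map can guarantee for all these polyhedra is $k^{-\Theta(1/\sqrt\gamma)}$. Here no logarithm is lost.

Both constructions combine many small hard problems. A facet lists one certificate for each of them, and a code forces any wrong list to be far from correct. The numbers of facets multiply, and so do the costs of learning, while the margin does not depend on the number of problems.

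## 2. Preliminaries

**Framework.** We write $\mathcal B_n$ for the Euclidean unit ball of $\mathbb R^n$, $[q]:=\{0,\dots,q-1\}$, and $e_P(r):=\exp(2\pi\mathrm i r/P)$. Logarithms are natural and $\lambda:=\log(1/\gamma)$. The letters $c,C,\gamma_0$ denote positive absolute constants.

**Definition 1.** A *$(k,\gamma)$-polyhedron* is a list of at most $k$ facets $(w_j,\theta_j)\in\mathcal B_n\times[-1,1]$. It gives $x\in\mathcal B_n$ the label $+1$ if $\langle w_j,x\rangle-\theta_j\ge\gamma$ for all $j$, and the label $-1$ if $\langle w_j,x\rangle-\theta_j\le-\gamma$ for some $j$. Other points are unlabelled. A distribution on $\mathcal B_n\times\{\pm1\}$ is *realisable* if some $(k,\gamma)$-polyhedron labels it correctly almost surely. It is *strongly realisable* if, in addition, $|\langle w_j,x\rangle-\theta_j|\ge\gamma$ for all $j$ almost surely.

The strong form is the margin condition of Klivans and Servedio (2008). Two extra coordinates put the points on the sphere and the hyperplanes through the origin, at the cost of a constant factor in $\gamma$.

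**Background on statistical queries and kernels.** An SQ learner (Kearns, 1998) adaptively submits functions $g:\mathcal B_n\times\{\pm1\}\to[-1,1]$ and receives $\mathcal Dg:=\mathbb E_{\mathcal D}[g]$ up to an adversarial error, bounded by the *tolerance*. A query is *correlational* if $g(x,y)=yf(x)$.

**Definition 2.** A randomised learner has *complexity $Q$* if it makes at most $Q$ queries of tolerance $1/Q$ and, on every realisable distribution, returns a classifier of error at most $1/4$ with probability at least $2/3$. The least such $Q$ is $\mathrm{SQ}(n,k,\gamma)$.

A map $\Phi$ from $\mathcal B_n$ to the unit ball of a Hilbert space has *margin $\rho$* if every $(k,\gamma)$-polyhedron admits a unit vector $v$ with $y\langle v,\Phi(x)\rangle\ge\rho$ on all its labelled points $(x,y)$. The infimum of $1/\rho$ over all maps is the *margin complexity* $\mathrm{mc}(n,k,\gamma)$.

The classifier need not be a polyhedron, and computation is free. Margin complexity is the usual measure of what large-margin kernel methods can achieve (Ben-David et al., 2002). The following upper bound is a consequence of the construction of Klivans and Servedio (2008).

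**Proposition 3.** *For all $n$, $k\ge2$ and $\gamma\le1$, both $\mathrm{mc}(n,k,\gamma)$ and $\mathrm{SQ}(n,k,\gamma)$ are at most $k^{C/\sqrt\gamma}$.*

For lower bounds we use a standard argument, which goes back to Kearns (1998) and Blum et al. (1994).

**Lemma 4.** *Let $\tau\le1/6$, and let $\mathcal D_0$ have a uniform label independent of $x$. Let $\mathcal D_a$ be realisable distributions indexed by a random $a$. If*
$$
\mathbb P_a\big(|\mathcal D_ag-\mathcal D_0g|>\tau\big)\le\tau
$$
*for every query $g$, then every learner has complexity at least $1/(2\tau)$. If this holds only for correlational queries, the conclusion holds for learners restricted to them.*

Both statements are proved in Appendix A.

## 3. Hashing many inner products makes polyhedra hard to learn

### 3.1. A lower bound in the dimension, the number of facets and the margin

We set
$$
\mu:=\min\Big\{\gamma^{-1/2},\ \sqrt{n\lambda/\log k}\Big\},
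$$
so that the better of the exponents in Proposition 3 and in (1) is of order $\mu\log k$.

**Theorem 5.** *For any $\gamma\le\gamma_0$, any $k\ge\gamma^{-100}$ and any $n\ge C\log k/\lambda$,*
$$
\log\mathrm{SQ}(n,k,\gamma)\ \ge\ c\,\mu\log k\cdot\frac{\log\big(5/(\mu\sqrt\gamma)\big)}{\log(1/\gamma)}.
$$
*This holds even for learners that only have to succeed on strongly realisable distributions.*

The last fraction is always at least $1/\lambda$, and it is at least $1/20$ when $\mu\le\gamma^{-0.45}$. With Proposition 3, this gives two regimes.

**Corollary 6.** *Under the conditions of Theorem 5:*

*(i) if $n\ge\gamma^{-1}\log k/\lambda$, then*
$$
k^{c/(\sqrt\gamma\,\log(1/\gamma))}\le\mathrm{SQ}(n,k,\gamma)\le k^{C/\sqrt\gamma};
$$

*(ii) if $n\le\gamma^{-0.9}\log k/\lambda$, then*
$$
\mathrm{SQ}(n,k,\gamma)\ge\exp\Big(c\sqrt{n\log k\,\log(1/\gamma)}\Big).
$$

**On the two regimes.** Part (i) puts no upper limit on $k$. We may therefore fix a small margin and let $k$ grow, with $n=O_\gamma(\log k)$. It follows that no SQ learner has complexity $f(\gamma)(nk)^{O(1)}$. Part (ii) covers, for instance, $\gamma=n^{-2}$ and all $n^{200}\le k\le2^n$, for large $n$. It says that no SQ learner improves the exponent of (1) by more than a constant factor. We do not claim that the algorithm behind (1) is itself an SQ algorithm.

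The proof rests on two lemmas. We split $a,x\in[q]^{mM}$ into $M$ blocks of length $m$, and collect the integer inner products of the blocks:
$$
b_a(x):=\big(\langle a_z,x_z\rangle\big)_{z=1}^M\ \in\ \mathcal V:=\{0,\dots,m(q-1)^2\}^M,\qquad|\mathcal V|\le(mq^2)^M.
$$
The first lemma turns the distance to a point of $\mathcal V$ into a linear function.

**Lemma 7.** *Let $n\ge M(m+1)^2$. There are a map $\varphi:[q]^{mM}\to\mathcal B_n$ and vectors $w_{a,b}\in\mathcal B_n$, for $a\in[q]^{mM}$ and $b\in\mathcal V$, such that*
$$
\langle w_{a,b},\varphi(x)\rangle=\frac{\|b_a(x)-b\|^2}{4m^2q^4M}.
$$

**Proof.** Let $\tilde x_z=(x_z,q\sqrt m)$ and $\tilde a_z=(a_z,-b_z/(q\sqrt m))$. Both have squared norm at most $2mq^2$, and their inner product is $\langle a_z,x_z\rangle-b_z$. Take $\varphi(x)=(\tilde x_z\otimes\tilde x_z)_z/(2mq^2\sqrt M)$, and define $w_{a,b}$ from the $\tilde a_z$ in the same way. ∎

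Distinct points of $\mathcal V$ may be at distance $1$, so Lemma 7 alone gives a margin that decays with $M$. To prevent this, we keep only the points with a prescribed hash value. The hash must separate these points, and conditioning on it must be invisible to queries.

For a prime $P$ and $r\in\mathbb Z_P$, define an operator on $L^2([q])$, with the uniform probability measure, by
$$
(U_rf)(a):=\mathbb E_{x\in[q]}\big[e_P(rax)f(x)\big].
$$

**Lemma 8.** *For any $q\ge2$ and $M\ge200$, there are a prime $P\le2q^{M/10}$ and $h\in\mathbb Z_P^M$ such that:*

*(i) every nonzero $b\in\mathbb Z^M$ with $\langle h,b\rangle\in\{-1,0,1\}$ modulo $P$ has $\|b\|^2\ge M/400$;*

*(ii) every nonzero $j\in\mathbb Z_P$ satisfies $\prod_{z=1}^M\|U_{jh_z}\|_{op}\le q^{-M/20}$.*

The proof is deferred to Appendix B.1.

**Proof of Theorem 5.** We first show that, for integers $q\ge2$, $m\ge4$ and $M\ge200$,
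$$
\mathrm{SQ}(n,k,\gamma)\ge q^{mM/240}\quad\text{if}\quad n\ge M(m+1)^2,\quad k\ge(mq^2)^M,\quad\gamma\le\theta:=\frac1{3200\,m^2q^4}.\tag{2}
$$

*The distributions.* Take $P$ and $h$ from Lemma 8, and let $\mathcal D_0$ be uniform on $[q]^{mM}\times\{\pm1\}$. For $a$ uniform in $[q]^{mM}$, let $\mathcal D_a$ be $\mathcal D_0$ conditioned on
$$
E_a:=\big\{(x,y):\ \langle h,b_a(x)\rangle\equiv(1-y)/2\pmod P\big\}.
$$
If $E_a$ is empty, let $\mathcal D_a$ be any point mass. The learner sees the point $\varphi(x)$, so its queries are functions of $(x,y)$.

*Realisability.* Use the facets $(w_{a,b},\theta)$ for all $b\in\mathcal V$ with $\langle h,b\rangle\equiv1$. There are at most $k$ of them. For such a $b$ and $(x,y)\in E_a$, we have $\langle h,b_a(x)-b\rangle\in\{-1,0\}$. By Lemmas 7 and 8(i), the value $\langle w_{a,b},\varphi(x)\rangle$ is $0$ if $b=b_a(x)$ and at least $2\theta$ otherwise. Moreover, $b_a(x)$ indexes a facet exactly when $y=-1$. Hence $\mathcal D_a$ is strongly realisable.

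*The effect of one query.* For a query $g$, let $\Delta_a(g):=\mathcal D_0[g\,(P\mathbf 1_{E_a}-1)]$. Expanding the indicator in characters of $\mathbb Z_P$ gives
$$
\Delta_a(g)=\sum_{j\ne0}\mathbb E_x\big[e_P(j\langle h,b_a(x)\rangle)\,g_j(x)\big],\qquad g_j(x):=\mathbb E_y\big[g(x,y)\,e_P(-j(1-y)/2)\big].
$$
As a function of $a$, the $j$-th term is the image of $g_j$ under $\bigotimes_zU_{jh_z}^{\otimes m}$. This operator has norm at most $q^{-mM/20}$ by Lemma 8(ii), and $|g_j|\le1$. Set $\eta:=q^{-mM/120}\le1/100$. Since $m\ge4$,
$$
\big(\mathbb E_a\Delta_a(g)^2\big)^{1/2}\le2q^{M/10-mM/20}\le2\eta^3.
$$
By Chebyshev's inequality, both $|\Delta_a(g)|$ and $|\Delta_a(1)|$ are at most $\eta$, except with probability $8\eta^4$. In that case $E_a$ is nonempty and
$$
|\mathcal D_ag-\mathcal D_0g|=\left|\frac{\mathcal D_0g+\Delta_a(g)}{1+\Delta_a(1)}-\mathcal D_0g\right|\le4\eta.
$$
Lemma 4 with $\tau=4\eta$ gives complexity at least $1/(8\eta)\ge\eta^{-1/2}$, which is (2).

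*The parameters.* Choose $C$ and $\gamma_0$ so that $\mu\ge1200$, and take
$$
M=\lfloor2\log k/\lambda\rfloor,\qquad m=\lfloor\mu/300\rfloor,\qquad q=\big\lfloor(60m\sqrt\gamma)^{-1/2}\big\rfloor.
$$
Then $M\ge200$, $m\ge4$ and $M(m+1)^2\le n$. The inequality $mq^2\le\gamma^{-1/2}/60$ gives the other two conditions of (2). Since $(60m\sqrt\gamma)^{-1}\ge5/(\mu\sqrt\gamma)\ge5$, we have $q\ge2$ and $q\ge(5/(\mu\sqrt\gamma))^{1/4}$. Substituting this, $m\ge\mu/600$ and $M\ge\log k/\lambda$ into (2) proves the theorem. ∎

**Comparison to literature.** Excluding each forbidden value of one inner product by a quadratic constraint is the device behind the bounds of Klivans and Sherstov (2007) and Tiegel (2024). It corresponds to $M=1$ in Lemma 7. Certifying an inner product block by block, with a code protecting the certificate, comes from Merlin–Arthur communication (Aaronson and Wigderson, 2009) and has been used for nearest-neighbour hardness (Rubinstein, 2018; Abboud and Ron-Zewi, 2024). Those protocols need algebraic codes that behave well under multiplication. Here one random congruence suffices, because the distribution may depend on the target as long as queries cannot detect it. Periodic distributions with several hidden directions also appear in Bruna et al. (2021).

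### 3.2. Towards hardness for all algorithms

Like parities, the instances above can be attacked by Gaussian elimination, which is not an SQ algorithm. At inverse polynomial margin, Lemma 7 also gives hardness for all learners, under an exponential form of the Learning With Errors assumption (Regev, 2009).

**Assumption 9.** There are constants $c_0,C_0>0$ such that, for every large $N$, some modulus $2\le q\le N^{C_0}$ and some integer noise $e$ with $\mathbb P(|e|\ge q/8)\le2^{-N}$ have the following property. For a uniform secret $a\in\mathbb Z_q^N$, no non-uniform algorithm running in time $2^{c_0N}$ distinguishes independent samples $(x,\langle a,x\rangle+e)$, with $x$ uniform, from uniform samples of $\mathbb Z_q^{N+1}$ with advantage $1/20$.

**Corollary 10.** *Under Assumption 9, there are constants $c_1,C_1>0$ such that the following holds for large $n$, for $\gamma=n^{-C_1}$ and for $n^{C_1}\le k\le2^n$. Any algorithm that learns $(k,\gamma)$-polyhedra from examples, to error $1/10$ with probability $2/3$, needs time*
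$$
\exp\Big(c_1\sqrt{n\log k/\log n}\Big),
$$
*counting the time to evaluate its classifier.*

The proof is deferred to Appendix B.2. This exponent is within a factor $O(\log n)$ of the one in (1) over the whole range of $k$.

## 4. On the exact exponent for kernel methods

The factor $\log(1/\gamma)$ in Corollary 6(i) arises because each block multiplies the number of facets by $\mathrm{poly}(1/\gamma)$, but multiplies the cost of learning only by $\exp(\Theta(\gamma^{-1/2}))$. We now build a block with the same number of certificates and cost $\exp(\Theta(\gamma^{-1/2}\log(1/\gamma)))$. Its marginal distribution reveals information about the target, so the result concerns kernels and correlational queries.

**Theorem 11.** *For any $\gamma\le\gamma_0$, any $k\ge\gamma^{-2}$ and any $n\ge\gamma^{-4}\log k$,*
$$
k^{c/\sqrt\gamma}\le\mathrm{mc}(n,k,\gamma)\le k^{C/\sqrt\gamma}.
$$
*Moreover, every learner restricted to correlational queries has complexity at least $k^{c/\sqrt\gamma}$.*

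**Hiding a missing symbol.** Let $G=\mathbb Z_{K+1}$. For a signed measure $\psi$ on $G^\ell$, we define
$$
\hat\psi(\omega):=\sum_u\psi(u)\,e_{K+1}(\langle\omega,u\rangle),\qquad\|\psi\|_*:=\max_{\omega\in G^\ell}2^{-|\omega|}\,|\hat\psi(\omega)|,
$$
where $|\omega|$ counts the nonzero coordinates. This norm is multiplicative under tensor products, and it equals $1$ on probability measures.

We call a string $u\in G^\ell$ *$\kappa$-full* if each of the symbols $1,\dots,K$ fills at least a fraction $\kappa$ of it. We call it *deficient* if one of these symbols is absent.

**Lemma 12.** *Let $t\ge e^{12}$ be an integer, and set*
$$
L=\lfloor(\log t)/12\rfloor,\qquad D=tL,\qquad\kappa=1/(80t^2),\qquad\ell=D/\kappa^2.
$$
*For some $K\le t^{3/2}$, there are distributions $A$ on $\kappa$-full strings and $A'$ on deficient strings of $G^\ell$ such that $\|A-A'\|_*\le2^{1-D}$.*

The proof is deferred to Appendix B.3. The point of the lemma is that $D$ has order $t\log t$, while the gap $\kappa$ has order $t^{-2}$.

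**Proof of Theorem 11.** The upper bound is Proposition 3. For the lower bound, apply Lemma 12 with $t=\lfloor(4800\gamma)^{-1/2}\rfloor$, and let $M=2\lfloor\log k/(4\log t)\rfloor$. Since $k\ge t^4$, we have $M\ge\log k/(4\log t)$.

*The code.* Call a word of $\mathbb F_2^M$ light if its weight is at most $M/10$. There are at most $2^{0.47M}$ light words. By a union bound over a random $(M/2)\times M$ binary matrix, some such matrix has no nontrivial combination of rows that is light. Let $\mathcal C$ be its kernel. Then $\mathcal C^\perp$ has $2^{M/2}$ words, and only the zero word is light. As $\mathcal C$ has $2^{M/2}$ cosets, some coset $\mathcal C+\beta^*$ contains no light word.

*The measures.* Consider $2M$ strings $u^{z,0},u^{z,1}\in G^\ell$, for $z=1,\dots,M$. Together they form $u\in G^R$, with $R=2M\ell$. Given $\beta\in\mathbb F_2^M$, draw them independently, with $u^{z,\beta_z}\sim A'$ and $u^{z,1-\beta_z}\sim A$.

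Let $\Psi_+$ and $\Psi_-$ be the laws of $u$ when $\beta$ is uniform in $\mathcal C$ and in $\mathcal C+\beta^*$, respectively. Their supports are disjoint, since $u$ determines $\beta$. Hence $\psi:=(\Psi_+-\Psi_-)/2$ satisfies $\sum_u|\psi(u)|=1$.

The $z$-th pair of strings has law $\Lambda_0+(-1)^{\beta_z}\Lambda_1$, where
$$
\Lambda_0=\tfrac12(A'\otimes A+A\otimes A'),\qquad\Lambda_1=\tfrac12(A'\otimes A-A\otimes A').
$$
We have $\|\Lambda_0\|_*=1$ and $\|\Lambda_1\|_*\le\|A-A'\|_*\le2^{1-D}$. Averaging over the two cosets gives
$$
\psi=\sum_{\xi\in\mathcal C^\perp:\ \langle\xi,\beta^*\rangle=1}\ \bigotimes_{z=1}^M\Lambda_{\xi_z}.
$$
Every $\xi$ in this sum has weight above $M/10$. Since $D\ge t\log t/24$, we obtain
$$
\|\psi\|_*\le2^{M/2-(D-1)M/10}\le2^{-DM/20}\le k^{-c/\sqrt\gamma}.\tag{3}
$$

*The polyhedra.* A target is a table $T\in G^{R\times4}$. A point is a pair $x=(p,o)\in[4]^R\times G^R$ of pointers and offsets. They define the string $u(T,x)$ by $u_i=T_{i,p_i}+o_i$. We embed points by
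$$
\varphi(x)=R^{-1/2}\sum_{i}\mathbf e_{(i,p_i,o_i)},
$$
where the vectors $\mathbf e$ are orthonormal. The dimension is $4R(K+1)\le51200\,t^8\log k\le\gamma^{-4}\log k$.

For $\beta\in\mathcal C+\beta^*$ and $j\in\{1,\dots,K\}^M$, let $I_z$ be the set of positions of the string $u^{z,\beta_z}$, and define the unit vector
$$
w_{\beta,j}=\frac1{2\sqrt{M\ell}}\sum_{z=1}^M\sum_{i\in I_z}\sum_{s\in[4]}\mathbf e_{(i,\,s,\,j_z-T_{i,s})}.
$$
There are at most $(2K)^M\le t^{2M}\le k$ such vectors, and
$$
\langle w_{\beta,j},\varphi(x)\rangle=\frac1{2\sqrt2\,M}\sum_{z=1}^M\big(\text{frequency of }j_z\text{ in }u^{z,\beta_z}\big).
$$
If $u(T,x)$ is in the support of $\Psi_-$, this value is zero for its own $\beta$ and a suitable $j$. If it is in the support of $\Psi_+$, its codeword differs from every $\beta\in\mathcal C+\beta^*$ in more than $M/10$ places. At those places $u^{z,\beta_z}$ is $\kappa$-full, so every value is at least $\kappa/30$.

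We give each facet the threshold $\kappa/60\ge\gamma$. The result is a $(k,\gamma)$-polyhedron that labels $\varphi(x)$ by the sign of $\psi(u(T,x))$ whenever the latter is nonzero.

*The spectral bound.* Put uniform probability measures on tables and on points, and consider the operator with kernel $\Gamma(T,x)=|G|^R\psi(u(T,x))$. For each $T$, we have $\mathbb E_x|\Gamma(T,x)|=1$. Writing $S$ for the support of $\omega$, Fourier inversion gives
$$
\Gamma(T,x)=\sum_\omega\sum_{s\in[4]^S}\hat\psi(\omega)\cdot e_{K+1}\Big(-\sum_{i\in S}\omega_iT_{i,s_i}\Big)\cdot e_{K+1}(-\langle\omega,o\rangle)\,\mathbf 1\{p|_S=s\}.
$$
As $(\omega,s)$ varies, the functions of $T$ are distinct characters, hence orthonormal. The functions of $x$ are orthogonal, with norm $2^{-|\omega|}$. Therefore $\|\Gamma\|_{op}=\|\psi\|_*$.

Suppose that $\Phi$ has margin $\rho$, with unit vector $v_T$ for the table $T$. Expanding in an orthonormal basis and applying the Cauchy–Schwarz inequality gives
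$$
\rho\le\mathbb E_{T,x}\big[\Gamma(T,x)\langle v_T,\Phi(\varphi(x))\rangle\big]\le\|\Gamma\|_{op}.
$$
With (3), this bounds the margin complexity.

Finally, let $\mathcal D_T$ draw $x$ with density $|\Gamma(T,\cdot)|$ and label it by the sign of $\Gamma$. A correlational query $yf(x)$ has value $(\Gamma f)(T)$, whose second moment over $T$ is at most $\|\psi\|_*^2$. By Chebyshev's inequality, Lemma 4 applies with $\tau=\|\psi\|_*^{2/3}$. ∎

**Comparison to literature.** The spectral step is the pattern matrix method of Sherstov (2011), over a larger alphabet. Lemma 12 is a gap version of the lower bounds for surjectivity and for sparse AND–OR functions in Bun and Thaler (2019) and Sherstov and Wu (2019). Supporting a dual polynomial on squares is an idea of Špalek (2008). Our proof shifts the squares by $L^2$, which gains a factor $L$ in the degree at the same relative gap.

## 5. Conclusion

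For $k\ge\mathrm{poly}(1/\gamma)$, the degree of the polynomial in $k$ needed to learn polyhedra is $\Theta(1/\sqrt\gamma)$ for large-margin kernel methods and $\tilde\Theta(1/\sqrt\gamma)$ for statistical queries. In lower dimension, SQ learners cannot remove either logarithm from (1). Two questions remain. We do not know whether general SQ learners can save the factor $\log(1/\gamma)$ left by Corollary 6(i). We also do not know whether hardness at a fixed margin extends to all algorithms under a standard assumption.

## Appendix A. Supplementary details

### A.1. Proof of Proposition 3

We follow the Chebyshev construction of Klivans and Servedio (2008) and keep track of norms. Pad the list to exactly $k$ facets with copies of $(0,-1)$.

Let $d$ be the least even integer with $d\ge\log_2(8k)/\sqrt\gamma$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. It satisfies $|\mathsf T_d|\le1$ on $[-1,1]$ and $\mathsf T_d\ge-1$ on $\mathbb R$. On $[1+\gamma,\infty)$, it is at least $\frac12(1+\sqrt\gamma)^d\ge4k$. Thus
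$$
F(x):=2k-\sum_{j=1}^k\mathsf T_d\big(1+\theta_j-\langle w_j,x\rangle\big)
$$
satisfies $yF(x)\ge k$ on all labelled points.

Let $\tilde x=(x,1)/\sqrt2$ and $\Phi(x)=(d+1)^{-1/2}(\tilde x^{\otimes r})_{r=0}^d$. Each argument of $\mathsf T_d$ is the inner product of $\tilde x$ with a vector of norm at most $4$. The coefficients of $\mathsf T_d$ have absolute sum at most $3^d$. Hence $F=\langle V,\Phi\rangle$ with $\|V\|\le3k\sqrt{d+1}\,12^d$, and $\Phi$ has margin $\rho\ge k^{-C/\sqrt\gamma}$.

For the SQ bound, let $v=V/\|V\|$, let $\zeta$ be a standard Gaussian vector in the feature space, and set $\mathrm{cor}(\zeta):=\mathbb E[y\operatorname{sign}\langle\zeta,\Phi(x)\rangle]$. Then
$$
\mathbb E_\zeta\big[\langle\zeta,v\rangle\,\mathrm{cor}(\zeta)\big]\ge\sqrt{2/\pi}\,\rho,
$$
so $\mathbb E_\zeta\mathrm{cor}(\zeta)^2\ge2\rho^2/\pi$. It follows that $|\mathrm{cor}(\zeta)|\ge\rho/2$ with probability at least $\rho^2/3$.

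Trying random vectors $\zeta$ therefore gives a weak learner with advantage $\Omega(\rho)$ on every realisable distribution, using $\mathrm{poly}(1/\rho)$ queries of tolerance $\Omega(\rho)$. By Aslam and Decatur (1998), a distribution-free weak SQ learner can be boosted to error $1/4$ with polynomial overhead in the number of queries and the inverse tolerance. This applies because reweighting preserves realisability. ∎

### A.2. Proof of Lemma 4

Suppose that $Q<1/(2\tau)$, and let the oracle answer $\mathcal D_0g$ whenever this is allowed. Fix the learner's coins and run it on the answers $\mathcal D_0g$. This determines at most $Q$ queries and a classifier $f$, none of which depend on $a$. Add the query $yf(x)$, whose value under $\mathcal D_0$ is zero.

With probability at least $1-(Q+1)\tau>1/3$ over $a$, all these queries have values under $\mathcal D_a$ within $\tau$ of their values under $\mathcal D_0$. The learner then returns $f$, whose error is at least $(1-\tau)/2>1/4$. Averaging over the coins, some $a$ makes the learner fail with probability above $1/3$. ∎

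## Appendix B. Proofs

### B.1. Proof of Lemma 8

By Bertrand's postulate, there is a prime $P\in[q^{M/10},2q^{M/10}]$. It exceeds both $q$ and $\sqrt M$. We draw $h$ uniformly from $\mathbb Z_P^M$.

Part (i) follows from the usual averaging argument for lattices (Loeliger, 1997). The number of $b\in\mathbb Z^M$ with $\|b\|^2<M/400$ is at most
$$
e^{M/100}\Big(\sum_{i\in\mathbb Z}e^{-4i^2}\Big)^M\le e^{M/100}\,1.04^M\le e^{M/20}.
$$
Each nonzero such $b$ is nonzero modulo $P$, so $\langle h,b\rangle$ is uniform. Thus (i) fails with probability at most $3e^{M/20}2^{-M/10}<1/2$.

For (ii), let $a,a',x,x'$ be independent and uniform in $[q]$. Then
$$
\|U_r\|_{op}^4\le\operatorname{trace}\big((U_rU_r^*)^2\big)=\mathbb E\,e_P\big(r(a-a')(x-x')\big).
$$
Since $P$ is a prime larger than $q$, the average of the right-hand side over $r\in\mathbb Z_P$ is
$$
\mathbb P(a=a'\text{ or }x=x')=\frac{2q-1}{q^2}\le q^{-2/5}.
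$$
For $j\ne0$, the residues $jh_z$ are independent and uniform. By Markov's inequality, $\prod_z\|U_{jh_z}\|_{op}^4$ exceeds $q^{-M/5}$ with probability at most $q^{-M/5}$. A union bound over $j$ shows that (ii) fails with probability at most $2q^{-M/10}<1/2$. Some $h$ therefore satisfies both parts. ∎

### B.2. Proof of Corollary 10

Take $C_1=4C_0+2$ and
$$
M=\Big\lfloor\frac{\log k}{C_1\log n}\Big\rfloor,\qquad m=\big\lfloor\sqrt{n/M}\big\rfloor-1,\qquad N=mM-1.
$$
For large $n$, we have $N\le n$ and $N=\Theta(\sqrt{n\log k/\log n})$. Let $q\le n^{C_0}$ be the modulus of Assumption 9.

Given a sample $(x,s)\in\mathbb Z_q^N\times\mathbb Z_q$, draw a uniform label $y$ and form
$$
x'=\Big(x,\ s+\tfrac{1-y}2\lfloor q/2\rfloor\bmod q\Big)\in[q]^{mM}.
$$
We give the learner the example $(\varphi(x'),y)$, with $\varphi$ from Lemma 7.

Suppose that $s=\langle a,x\rangle+e$ with $|e|<q/8$, and let $a'=(-a\bmod q,\,1)$. The coordinates of $b_{a'}(x')$ sum to $e+\frac{1-y}2\lfloor q/2\rfloor$ modulo $q$, so this vector determines $y$. Take a facet $w_{a',b}$, with threshold $1/(8m^2q^4M)$, for every $b$ that occurs with label $-1$. There are at most $(mq^2)^M\le k$ facets. By Lemma 7, they label the examples correctly with margin $1/(8m^2q^4M)\ge2\gamma$. The factor $2$ leaves room to round the features to $O(\log n)$ bits.

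Run a learner of time $\mathcal T\le2^{N/2}$ and test its classifier on one fresh example. On noisy linear samples, the prediction is correct with probability at least $\frac23\cdot\frac9{10}-(\mathcal T+1)2^{-N}$. On uniform samples, the label is independent of the point, so the prediction is correct with probability at most $1/2$. For large $n$, this distinguishes the two cases with advantage above $1/20$, in time $\mathcal T\,\mathrm{poly}(n)$. Assumption 9 gives $\mathcal T\ge2^{\Omega(N)}$. ∎

### B.3. Proof of Lemma 12

**Two laws with equal moments.** For integers $|i|\le D$, define
$$
r_i=\binom{2D}{D+i}\Big/\binom{2D}{D},\qquad v_i=\frac{L^2r_i}{L^2+i^2},\qquad\sigma=\sum_i(-1)^iv_i.
$$
We have
$$
r_i=\prod_{l=1}^{|i|}\Big(1-\frac{2l-1}{D+l}\Big)\le e^{-i^2/(2D)}.
$$
To compute $\sigma$, evaluate the partial fraction identity
$$
\sum_{i=-D}^D\frac{(-1)^i\binom{2D}{D+i}}{z-i}=\frac{(-1)^D(2D)!}{\prod_{i=-D}^D(z-i)}
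$$
at $z=L\sqrt{-1}$. With the product formula for $\sinh$, this gives
$$
\sigma=\prod_{l=1}^D\Big(1+\frac{L^2}{l^2}\Big)^{-1}\ge\frac{\pi L}{\sinh(\pi L)}\ge2\pi L\,e^{-\pi L}.
$$

Let $f$ be a polynomial of degree at most $D$. Then $(f(L^2+i^2)-f(0))/(L^2+i^2)$ is a polynomial in $i$ of degree below $2D$, so its finite difference of order $2D$ vanishes. In other words,
$$
\sum_i(-1)^iv_i\,f(L^2+i^2)=\sigma f(0).\tag{4}
$$
Let $Z=\sum_{i\text{ even}}v_i$, so that $1\le Z\le1+\pi L\le2\pi L$, and define
$$
\nu=\frac1Z\sum_{i\text{ even}}v_i\,\delta_{L^2+i^2},\qquad\nu'=\frac1Z\Big(\sigma\delta_0+\sum_{i\text{ odd}}v_i\,\delta_{L^2+i^2}\Big).
$$
By (4), these are probability measures with the same moments up to order $D$. The first is supported on $[L^2,\infty)$. The second gives mass at least $e^{-\pi L}$ to $0$.

**Their sums have light tails.** Let $s$ follow either law. Using $e^x-1\le xe^x$ and $L^2\le D$,
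$$
\mathbb E\,e^{s/(4D)}-1\le\frac{L^2}{4D}\,e^{1/4}\sum_{i\in\mathbb Z}e^{-i^2/(4D)}\le\frac{2L^2}{\sqrt D}.
$$
Set $K=\lceil De^{\pi L}\rceil$. As $2L^2e^{\pi L}\le e^{6L}\le\sqrt t$, we have $KL^2\le D\sqrt t\le D^{3/2}$ and $K\le t^{3/2}$.

Let $s_1,\dots,s_K$ be independent, all from $\nu$ or all from $\nu'$, and let $H$ be their sum. Then $\mathbb E\,e^{H/(4D)}\le e^{2D}$. With $B=40D^2$, the inequality $\mathbf 1\{H>B\}\le e^{(H-B)/(5D)}$ gives
$$
\mathbb E\big[e^{H/(20D)}\mathbf 1\{H>B\}\big]\le e^{-8D}\,\mathbb E\,e^{H/(4D)}\le e^{-6D}.\tag{5}
$$

**The strings.** Consider the following experiment. Draw $s_1,\dots,s_K$, and declare failure if $H>B$. Otherwise draw $\ell$ independent symbols, each equal to $j\ge1$ with probability $s_j/B$ and to $0$ with the remaining probability. Under $\nu$, also declare failure if the string is not $\kappa$-full. Under $\nu'$, also declare failure if it is not deficient. Let $A$ and $A'$ be the laws of the string given success.

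The second kind of failure has probability at most $e^{-D}$ in both cases. Under $\nu$, every $s_j/B$ is at least $L^2/B=2\kappa$, and Hoeffding's inequality gives the bound $Ke^{-2\ell\kappa^2}\le e^{-D}$. Under $\nu'$, some $s_j$ is zero except with probability $(1-e^{-\pi L})^K\le e^{-D}$. With (5), each experiment fails with probability at most $2e^{-D}$.

**Their Fourier coefficients.** Fix $\omega$ with $|\omega|\le D$. Given $s$ with $H\le B$, the expectation of $e_{K+1}(\langle\omega,u\rangle)$ is
$$
f_\omega(s):=\prod_{i:\,\omega_i\ne0}\Big(1+\sum_{j=1}^K\frac{s_j}B\big(e_{K+1}(\omega_ij)-1\big)\Big).
$$
This is a polynomial of degree at most $D$, so it has the same mean under $\nu^{\otimes K}$ and $\nu'^{\otimes K}$. For every nonnegative $s$, it satisfies $|f_\omega(s)|\le(1+2H/B)^D\le e^{H/(20D)}$. By (5), in both experiments,
$$
\Big|\mathbb E\big[e_{K+1}(\langle\omega,u\rangle)\mathbf 1_{\text{success}}\big]-\mathbb Ef_\omega\Big|\le e^{-6D}+e^{-D}\le2e^{-D}.
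$$
Dividing by the probability of success changes the first expectation by at most $2e^{-D}$. Hence $|\hat A(\omega)-\hat A'(\omega)|\le8e^{-D}\le2^{1-D}$.

For $|\omega|>D$, the bound $2^{-|\omega|}|\hat A(\omega)-\hat A'(\omega)|\le2^{1-D}$ holds because both coefficients have modulus at most $1$. ∎
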